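\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[skip=6pt]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\paperbox}[2]{\begin{center}\setlength{\fboxsep}{8pt}%
\fbox{\begin{minipage}{0.86\linewidth}\textbf{#1}\ #2\end{minipage}}\end{center}}

\title{Language Generation with Replay:\\Two Candidates per Language Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

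\begin{abstract}
A generator whose outputs return as training examples cannot trust all of its data. Racca, Valko and Sanyal modeled this with a \emph{replay} adversary and determined which notions of language generation it affects. The core of their classification is a dichotomy for generation in the limit: every countable class remains generatable under replay using only membership queries, while some uncountable class is generatable without replay but not with it.
We give short, self-contained proofs of both halves. For the first, the generator takes two new elements from each of the first $t$ languages and filters this finite pool in one pass. For the second, the hard class consists of the sets of integers that contain all positive or all negative integers. Neither proof needs an auxiliary lemma. We also simplify the same authors' membership-query lower bound for proper generation.
\end{abstract}

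\section{Introduction}

Text written by language models finds its way into the training data of later models, and the resulting degradation is known as \emph{model collapse} \citep{shumailov}. \citet{racca} study this feedback in the \emph{language generation in the limit} game of \citet{km}. An adversary enumerates an unknown language, and may also \emph{replay} any earlier output of the generator, valid or not. The generator must eventually produce only valid, unseen elements.

Racca et al.\ classify the effect of replay on each of the usual notions of generation. Several entries of their classification have proofs of a few paragraphs. The substantial one is the dichotomy for generation in the limit (their Theorems 6.1 and 6.6), which we call the main theorem. Its positive half is proved with an algorithm that protects a distinguishing element for each pair of consistent languages. Its negative half is proved with an infinite union of classes labeled by marker strings.

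\paperbox{Question.}{Can the main theorem be proved without comparing pairs of languages, and without a specially engineered hard class?}

It can, and each half comes down to one observation. First, if the generator sets aside two elements of the target and outputs at most one, then the other must someday arrive as a trustworthy example. That element therefore lies in every language that is never refuted. Second, once the generator has output an unseen element, the adversary can show that element without committing to whether it belongs to the target. Table~\ref{tab:compare} compares the resulting proofs with the original ones.

\begin{table}[ht]
\centering\small
\caption{What does each proof need? Theorem numbers in parentheses are those of \citet{racca}.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}p{0.23\linewidth}XX@{}}
\toprule
\textbf{Result} & \textbf{Original proof} & \textbf{This paper}\\
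\midrule
Countable classes (6.1) & Critical languages, pairwise witnesses, a search over growing prefixes; three lemmas & One pass over at most $2t$ candidates (Theorem~\ref{thm:countable})\\
\addlinespace
Separation (6.6) & Infinitely many padded classes, marker strings, a two-step adversary; two lemmas and a claim & Supersets of either of two rays; one repeated phase (Theorem~\ref{thm:separation})\\
\addlinespace
Proper lower bound (7.1) & A queue, two counters and two modes; a soundness lemma and a case analysis & One repeated three-step stage (Theorem~\ref{thm:proper})\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:related} credits the earlier ideas we use, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:limit} proves the main theorem. Section~\ref{sec:proper} treats proper generation, and Section~\ref{sec:discussion} closes with open questions. The appendices, which the main proofs do not use, cover the remaining entries of the classification and two refinements.

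\section{Related Work}
\label{sec:related}

\paragraph{Generation in the limit.}
\citet{km} proved that countable classes are generatable with membership queries, using a notion of \emph{critical} language. We keep only their starting observation, which goes back to \citet{gold}: among the languages listed before the target, the set of consistent ones stabilizes. \citet{cp} intersect the consistent languages in index order while keeping the intersection infinite, a condition that membership queries cannot test. Our filter applies the same greedy idea to a finite pool, where it is enough to test nonemptiness. It can also be read as a vote with weights $2^{-i}$, and in that form it is related to the weighted generators of \citet{kpr}.

\paragraph{Generation with replay.}
The model and the statements of Theorems~\ref{thm:countable}, \ref{thm:separation} and~\ref{thm:proper} are due to \citet{racca}, and we know of no earlier simplification of their proofs. We take two ideas from their Witness Protection algorithm: trust only examples that cannot be replays, and withhold some elements so that they stay trustworthy. Our point is that the withheld elements need not be chosen to distinguish any languages. \citet{lz} characterized the finite classes that are properly generatable with replay, and reduced the hard example for that problem from four languages to three.

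\paragraph{Unions of classes.}
The class in our separation is known in the standard setting. It is generatable because finite unions of uniformly generatable classes are \citep{lrt}, and the generator we give for it is the longest-prefix rule used for such unions \citep{lrt,rr}. \citet{lhjg} use this class in their study of witness sizes. What we add is that it fails under replay. Forcing one mistake per phase is a standard method \citep{hanneke,bai}, and Racca et al.\ use it too.

\section{Setup and Results}
\label{sec:setup}

\subsection{Problem Setup}

Write $\bN=\{1,2,\dots\}$ and $-\bN=\{-1,-2,\dots\}$. A \emph{language} is an infinite subset of a countable domain $\cX$, and a \emph{class} is a set of languages. In the terminology of \citet{racca}, we identify each hypothesis with its support and assume the UUS property. A \emph{generator} $\cG$ is a deterministic map from finite sequences $x_{1:t}=(x_1,\dots,x_t)$ over $\cX$ to elements of $\cX$.

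\paperbox{The replay game.}{The adversary fixes a target $L\in\cH$. In round $t=1,2,\dots$:
\begin{enumerate}[label=(\roman*),nosep]
\item the adversary shows an example $x_t\in L\cup\{o_1,\dots,o_{t-1}\}$;
\item the generator answers with $o_t=\cG(x_{1:t})$.
\end{enumerate}
The output $o_t$ is \emph{unseen} if $o_t\notin\{x_1,\dots,x_t\}$, and \emph{correct} if it is unseen and lies in $L$.}

A sequence satisfying (i) is a \emph{replay sequence} for $L$ and $\cG$. It is an \emph{enumeration with replay} if, in addition, every element of $L$ occurs in it. In the standard setting, (i) is replaced by $x_t\in L$, and we speak simply of an \emph{enumeration}.

\subsection{Main Definitions and Results}

\begin{definition}[Generatability in the limit, with and without replay]
A class $\cH$ is \emph{generatable in the limit with replay} if some generator is correct in all but finitely many rounds, for every $L\in\cH$ and every enumeration with replay for $L$ and that generator. Requiring this only on enumerations of $L$ defines \emph{generatability in the limit}.
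\end{definition}

A countable class is presented as a list $L_1,L_2,\dots$, with repetitions allowed. A \emph{membership query} $(i,x)$ asks whether $x\in L_i$.

\paperbox{Contribution 1.}{Theorem~\ref{thm:countable} generates every countable class with replay by filtering a finite pool. The algorithm uses only membership queries and never compares two languages.}

\paperbox{Contribution 2.}{Theorem~\ref{thm:separation} separates generation in the limit with and without replay using the class of sets that contain $\bN$ or $-\bN$.}

\begin{definition}[Proper generation in the limit]
A \emph{proper} generator outputs an index $i_t$ in round $t$. It \emph{properly generates the class in the limit} if, for every target $L$ in the class and every enumeration of $L$, we have $L_{i_t}\subseteq L$ for all large $t$.
\end{definition}

\paperbox{Contribution 3.}{Theorem~\ref{thm:proper} shows, by a finite-extension argument, that membership queries do not suffice for proper generation.}

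\section{Generation in the Limit with Replay}
\label{sec:limit}

\subsection{A One-Pass Algorithm for Countable Classes}

\begin{theorem}[Countable classes; Theorem 6.1 of \citealp{racca}]
\label{thm:countable}
A single algorithm, using only membership queries, generates every countable class $\{L_1,L_2,\dots\}$ in the limit with replay.
\end{theorem}

Identify $\cX$ with $\bN$. Algorithm~\ref{alg:two} keeps the set $S_t$ of \emph{sure} examples, namely those that had not been output before they were shown. It also keeps a number $m$ bounding all examples and candidates so far.

\begin{algorithm}[ht]
\caption{\textsc{Two Candidates}}
\label{alg:two}
\begin{algorithmic}[1]
\State $S_0\gets\emptyset$; \ $m\gets0$
\For{$t=1,2,\dots$}
  \State Receive $x_t$; \ $m\gets\max\{m,x_t\}$
  \State $S_t\gets S_{t-1}\cup(\{x_t\}\setminus\{o_1,\dots,o_{t-1}\})$
  \State $P_t\gets\bigcup_{i\le t}\{\text{the two smallest elements of $L_i$ above $m$}\}$ \Comment{the pool}
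  \State $m\gets\max P_t$; \ $C\gets P_t$
  \For{$i=1,\dots,t$}
    \State \textbf{if} $S_t\subseteq L_i$ and $C\cap L_i\ne\emptyset$ \textbf{then} $C\gets C\cap L_i$ \Comment{step $i$}
  \EndFor
  \State Output $o_t\gets\min C$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}
Each $L_i$ is infinite, so its two candidates are found by querying $m+1,m+2,\dots$ in turn. All other tests concern elements of finite sets. Thus every round ends after finitely many membership queries. The set $C$ never becomes empty, so $o_t\in P_t$. The updates of $m$ make the pools pairwise disjoint and every output unseen.

Fix a target $L_z$ and an enumeration with replay, and let $S=\bigcup_t S_t$. Sure examples are not replays, so $S\subseteq L_z$. A language that misses an element of $S$ misses an element of $S_t$ for all large $t$. Hence there is $T\ge z$ such that
\begin{equation}
\label{eq:stable}
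S_t\subseteq L_i\ \Longrightarrow\ S\subseteq L_i
\qquad\text{for all $i\le z$ and $t\ge T$.}
\end{equation}

Let $t\ge T$. The pool $P_t$ contains two elements of $L_z$, so we can choose $c\in P_t\cap L_z$ with $c\ne o_t$. Since the pools are disjoint, $c$ is not output in any round, past or future. The adversary must show $c$ at some time, and therefore $c\in S$. By \eqref{eq:stable}, none of the steps $1,\dots,z$ of round $t$ removes $c$ from $C$. So at step $z$ we have both $S_t\subseteq L_z$ and $c\in C\cap L_z$, and from that step on $C\subseteq L_z$. Hence $o_t\in L_z$.
\end{proof}

The second candidate is the only extra element that replay requires. In the standard setting, let $S_t$ contain all examples and take one candidate per language. Then $S=L_z$, so the target's candidate can serve as $c$, and the same argument proves the theorem of \citet{km}.

\subsection{A Separation from Two Rays}

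\begin{theorem}[Separation; Theorem 6.6 of \citealp{racca}]
\label{thm:separation}
Some class is generatable in the limit but not generatable in the limit with replay. One such class is
\[
\cH=\{L\subseteq\bZ:\ \bN\subseteq L\ \text{ or }\ {-\bN}\subseteq L\}.
\]
\end{theorem}

\begin{proof}
\emph{Without replay.} Let $a_t$ and $b_t$ be the least positive integers such that $a_t$ and $-b_t$ are not among $x_1,\dots,x_t$. Output $a_t$ if $a_t\ge b_t$, and $-b_t$ otherwise. If the target contains both rays, every output is correct. If it contains only one, then the counter of that ray tends to infinity and the other counter stays bounded. So the outputs are eventually correct.

\emph{With replay.} Suppose that $\cG$ generates $\cH$ in the limit with replay. The adversary plays in phases $n=1,2,\dots$. In phase $n$ it shows $-n$, and then the positive integers not yet shown, in increasing order. The phase ends as soon as $\cG$ outputs an unseen positive integer, which we call $p_n$.

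Every phase ends. If phase $n$ did not, the examples would enumerate the language $\bN\cup\{-1,\dots,-n\}\in\cH$. During phase $n$ all unseen elements of this language are positive, so $\cG$ would never again be correct.

Let $D$ be the set of all examples, and let $L=D\setminus\{p_1,p_2,\dots\}$. Then $-\bN\subseteq L$, so $L\in\cH$. Every element of $L$ is shown. Every example outside $L$ is some $p_n$, which was output before it was shown and is thus a legal replay. The examples therefore form an enumeration with replay for $L$. But $\cG$ outputs $p_n\notin L$ at the end of each phase $n$, a contradiction.
\end{proof}

The supersets of one fixed ray are uniformly generatable, even with replay: always output an unseen element of that ray. So the proof also shows that the finite-union theorem of \citet{lrt} fails under replay.

This adversary may replay infinitely often. Racca et al.\ remark that their own class needs only one replayed example. That is not part of their theorem, but Proposition~\ref{prop:one} recovers it by a variant of the argument above.

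\section{Proper Generation in the Limit with Membership Queries}
\label{sec:proper}

We now leave replay aside. As in \citet{racca}, the adversary uses a trap language to draw the generator away from $L_1$, and then spoils the language it moves to. The simplification is to run the generator only on complete, legal instances. Its assumed correctness then guarantees that every simulation stops, so no case analysis is needed. This is the finite-extension method of computability theory.

\begin{theorem}[Theorem 7.1 of \citealp{racca}]
\label{thm:proper}
No deterministic generator that uses only membership queries properly generates all countable classes in the limit.
\end{theorem}

\begin{proof}
Suppose that $\cG$ does. Let $E$ be the set of even positive integers, and view a list of languages as a table whose entry $(i,x)$ records whether $x\in L_i$. Start with $L_i=E$ for all $i$ and with an empty sequence $\sigma$. Each stage extends $\sigma$ by finitely many elements of $E$ and \emph{freezes} finitely many entries, including all that it changes. A frozen entry is never changed. Stage $n=1,2,\dots$ has three steps.
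\begin{enumerate}
\item Choose a row $i>1$ with no frozen entry, and $e\in E$ not occurring in $\sigma$. Delete $e$ from $L_i$ and freeze $(i,e)$. Now $L_i=E\setminus\{e\}$.
\item With the current table, run $\cG$ on $\sigma$ followed by the elements of $L_i$ in increasing order. This sequence enumerates $L_i$, and $L_1=E\not\subseteq L_i$. So in some round $t_n>|\sigma|$ the generator outputs an index $j_n\ne1$. Extend $\sigma$ to the first $t_n$ examples, and freeze all entries queried in these $t_n$ rounds.
\item Choose an odd $d$ with $(j_n,d)$ not frozen. Add $d$ to $L_{j_n}$ and freeze this entry. Append $2n$ to $\sigma$, and freeze all entries $(k,x)$ with $k,x\le n$.
\end{enumerate}
Every entry is eventually frozen, so the tables converge. Each row loses at most one element of $E$, so all rows are infinite at every stage and in the limit. Row $1$ never changes, and the limit of $\sigma$ enumerates $L_1=E$.

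Run $\cG$ on this enumeration with the limit table. Through round $t_n$ it receives the same examples and query answers as in stage $n$, so it outputs $j_n$ in that round. Since $L_{j_n}$ contains an odd number, $L_{j_n}\not\subseteq L_1$. As $t_1<t_2<\cdots$, the generator fails infinitely often, a contradiction.
\end{proof}

If $\cG$ is computable and we always make the least choice, every table in the proof is computable. This includes the limit table, whose entry $(k,x)$ is final after stage $\max\{k,x\}$. So, as in the original, computable generators already fail on uniformly recursive lists.

\section{Discussion and Open Questions}
\label{sec:discussion}

Both halves of the main theorem turn on the same fact: outputting an unseen element destroys its value as evidence. For a countable class, one spare element per language in each round leaves enough evidence. For the two-ray class, the generator needs to know whether an \emph{entire} ray lies in the target, and its own outputs make this impossible to check.

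Racca et al.\ ask about replay combined with external insertions and omissions. Proposition~\ref{prop:noise} shows that the pool argument handles finitely many of each, still with membership queries alone. We leave open how much infinite contamination can be combined with replay. It would also be interesting to find a replay analogue of the finite-witness characterization of \citet{lhjg}. The two-ray class is a small test case for any proposed condition.

\appendix

\section{The Remaining Entries of the Classification}

The other results of \citet{racca} already have short proofs. We include them so that the whole classification is proved here, and we claim no novelty for them.

A generator is \emph{non-uniform} for $\cH$ if every $L\in\cH$ has a threshold $d_L\in\bN$ such that, on every sequence from $L$, the generator is correct whenever at least $d_L$ distinct examples have appeared. It is \emph{uniform} if one threshold works for all $L$. The versions with replay require the same on all replay sequences. In \emph{proper generation with replay}, the adversary must show every element of the target, and may also show any element of a language output in an earlier round.

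\begin{theorem}[Theorem 4.1 of \citealp{racca}]
A class is uniformly generatable with threshold $d$ if and only if it is uniformly generatable with replay with threshold $d$.
\end{theorem}

\begin{proof}
Sequences from the target are replay sequences, which gives one direction. For the other, let $\cG$ have threshold $d$. Output $x_1$ until $d$ distinct examples have appeared, and copy $\cG$ from then on. If $x_1,\dots,x_t$ lie in the target, then so do the first $t$ outputs, and hence so does $x_{t+1}$. By induction all examples lie in the target, so the guarantee of $\cG$ applies.
\end{proof}

In particular, finite classes are uniformly, and hence non-uniformly, generatable with replay. Indeed, following \citet{km}, take $d$ larger than the size of every finite set that is an intersection of members of the class. In the standard setting, the languages consistent with $d$ distinct examples then have infinitely many common elements, and any unseen one is correct.

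\begin{theorem}[Theorem 5.1 of \citealp{racca}]
Some countable class is non-uniformly generatable without replay but not with replay.
\end{theorem}

\begin{proof}
Take $\bN$ and the languages $K_n=\{1,\dots,n\}\cup(-\bN)$ for $n\in\bN$. Without replay, output an unseen negative integer if a negative example has appeared, and an unseen positive integer otherwise. This has threshold $1$ for $\bN$ and $n+1$ for $K_n$.

With replay, suppose a generator has threshold $d$ for $\bN$. Show $1,\dots,d$, and afterwards always replay the latest output. From round $d$ on, the outputs are distinct integers greater than $d$. So this is a replay sequence for $K_d$ with infinitely many distinct examples, and none of these outputs lies in $K_d$.
\end{proof}

\begin{theorem}[Theorem 7.3 of \citealp{racca}]
Some finite class is properly generatable in the limit without replay but not with replay.
\end{theorem}

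\begin{proof}
We use the three-language example of \citet{lz}, which comes from \citet{kmsv}. Let $L_i=\bN\setminus\{i\}$ for $i=1,2,3$. Without replay, the target is eventually the only consistent language. With replay, show $4$ first. By symmetry, assume that the generator outputs $L_1$. Now show all of $\bN$. Since $2,3\in L_1$, this sequence is legal for both targets $L_2$ and $L_3$. But no member of the class is contained in $L_2\cap L_3$.
\end{proof}

\section{Two Refinements}

\subsection{A Separation with One Replayed Example}

\begin{proposition}
\label{prop:one}
Some class is generatable in the limit, yet every generator fails on an enumeration with replay in which at most one example lies outside the target.
\end{proposition}

\begin{proof}
For $L\subseteq\bZ$ with $\bN\not\subseteq L$, let $\mu(L)=\min(\bN\setminus L)$. The class consists of $\bN$ and all such sets $L$ that contain $-1$ and satisfy one of the following:
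\[
\text{$\mu(L)$ is even and $\bN\setminus L$ is finite;}\qquad
\text{$\mu(L)$ is odd and $-\bN\subseteq L$.}
\]
Without replay, let $M_t=1+\max_{s\le t}|x_s|$. Output $-M_t$ if $-1$ has appeared and $\mu(\{x_1,\dots,x_t\})$ is odd, and output $M_t$ otherwise. This is always correct for the target $\bN$. For any other target $L$ it is eventually correct, because $-1$ appears, $\mu(\{x_1,\dots,x_t\})$ stabilizes at $\mu(L)$, and $M_t\to\infty$.

Now fix a generator, and show $1,2,\dots$ until it outputs an unseen positive integer $r$. If it never does, it fails on $\bN$. Otherwise continue until $r$ has been shown, and then play in phases. In phase $n$, show $-n$ and then $k_n,k_n+1,\dots$, where $k_n$ exceeds $r+1$ and all earlier examples and outputs. End the phase as soon as the generator outputs an unseen positive integer $p_n$. Note that $p_n$ is never shown.

Let $D$ be the set of all examples. Then $\mu(D)=r+1$ and $\mu(D\setminus\{r\})=r$ have opposite parities. The sequence is an enumeration with replay for both sets, with at most the single example $r$ outside the target. If some phase never ends, the set with even $\mu$ is in the class. Its unseen elements during that phase are all positive, so the generator is never again correct. If all phases end, the set with odd $\mu$ is in the class, and every $p_n$ is a mistake.
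\end{proof}

\subsection{Replay with Finite Contamination}

Without replay, \citet{mvyz} showed that membership queries suffice under finite contamination. We combine their idea of ordering languages by priority with the pools of Algorithm~\ref{alg:two}.

\begin{proposition}
\label{prop:noise}
Theorem~\ref{thm:countable} remains true if the adversary may also insert finitely many arbitrary examples and omit finitely many elements of the target, with no bound on either number known to the algorithm.
\end{proposition}

\begin{proof}
In Algorithm~\ref{alg:two}, drop the test $S_t\subseteq L_i$, and process the indices $i\le t$ in increasing order of $q_t(i)=i+|S_t\setminus L_i|$, breaking ties by index. As before, every round terminates, the pools are disjoint, and the outputs are unseen.

Fix a target $L_z$, and let $S=\bigcup_tS_t$. The value $q_t(i)$ increases to $q(i)=i+|S\setminus L_i|$, and $q(z)$ is finite. Let $I=\{i:q(i)\le q(z)\}$, a finite set. An index $i$ processed no later than $z$ satisfies $i\le q_t(i)\le q(z)$. Each of the finitely many indices $i\le q(z)$ outside $I$ eventually violates this. So for large $t$, all indices processed no later than $z$ lie in $I$.

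The omitted elements and the sets $S\setminus L_i$ for $i\in I$ together form a finite set, which $P_t$ avoids for large $t$. For such $t\ge z$, choose $c\in P_t\cap L_z$ with $c\ne o_t$. This element is shown and never output, so $c\in S$, and hence $c\in L_i$ for all $i\in I$. Thus $c$ is still in $C$ when $z$ is processed, and $o_t\in L_z$.
\end{proof}

\end{document}
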